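\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\er}{Er}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}

\title{Trading Replicability for Samples with the Bayesian Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that a $\rho$-replicable learner with sample complexity $m$ can be converted into a learner with constant replicability that needs only about $\rho^2m$ samples. The conversion runs the learner once on a randomly weighted resample. It follows that for every non-trivial concept class, the optimal sample complexity of replicable learning is proportional to $1/\rho^2$, up to universal constants. For weak learners, the same conversion raises the advantage to order $1/(\rho\sqrt m)$, however small it was before. Combined with the booster of \citet{LMS}, this gives a replicable boosting bound that does not depend on the advantage.
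\end{abstract}

\section{Introduction}
Two researchers who apply the same method to separate data from one population would like to reach the same conclusion. \citet{ILPS} turned this wish into a requirement on algorithms, in which the two researchers share a random seed but no data.

\begin{definition}[Replicability \citep{ILPS}]
A randomized algorithm $\cA$ with sample complexity $m$ is $\rho$-replicable if every distribution $\cD$ on the domain $\cX$ satisfies
\[\p_{S_1,S_2,r}[\cA(S_1;r)\ne\cA(S_2;r)]\le\rho,\]
where $S_1,S_2\sim\cD^m$ and the seed $r$ are independent.
\end{definition}

We study this requirement for distribution-free learning. Let $\cC$ be a class of functions $\cX\to\{-1,1\}$. A learner receives points from an unknown $\cD$, labelled by an unknown $f\in\cC$, and it is replicable if the definition holds for each $f\in\cC$. The error of a hypothesis is $\er_\cD(h)=\p_{x\sim\cD}[h(x)\neq f(x)]$, and its advantage is $1/2-\er_\cD(h)$. A learner \emph{has error $\epsilon$} if, for all $f$ and $\cD$, its output has error at most $\epsilon$ except with a failure probability, which is at most $1/10$ unless we say otherwise. A \emph{$\gamma$-weak learner} is a learner with error $1/2-\gamma$, and we allow $\gamma=0$. Throughout, algorithms are measurable, return something on every input, and have countably many possible outputs for each seed.

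Boosting turns a weak learner into one with arbitrarily small error \citep{Schapire}. Improving on \citet{ILPS}, the following theorem does this replicably with two layers of majority votes.

\begin{theorem}[\textsc{rMetaBoost} \citep{LMS}]\label{thm:LMS}
Let $\rho,\epsilon,\gamma\in(0,1/2)$. There is a $\rho_1=\Theta(\rho\gamma^2/\ln(1/\epsilon))$ such that the following holds. Let $\cW$ be a $\rho_1$-replicable $\gamma$-weak learner with sample complexity $m_{\cW(\rho_1)}$ and failure probability at most $\rho_1$.\footnote{The original statement has a weak learner that never fails. There are $O(\ln(1/\epsilon)/\gamma^2)$ calls, each with fresh samples and a fresh seed, so a union bound over the calls in two runs gives this version.} Then \textsc{rMetaBoost} is $\rho$-replicable, has error $\epsilon$ with failure probability $\rho$, and has sample complexity
\[\widetilde O\left(\frac{m_{\cW(\rho_1)}}{\epsilon\gamma^2}+\frac1{\rho^2\epsilon\gamma^3}\right).\]
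\end{theorem}

Here $\widetilde O$ hides logarithms of $1/\rho$, $1/\epsilon$ and $1/\gamma$. The bound treats the function $\rho\mapsto m_{\cW(\rho)}$ and the advantage $\gamma$ as free parameters. \citet{LMS} observe that the function is quadratic in $1/\rho$ for most replicable algorithms. Since the booster evaluates it at a very small $\rho_1$, a weak learner using, say, $a/\rho+1/\rho^2$ samples for a large $a$ would be especially cheap to boost. We therefore ask:
\begin{quote}
\emph{How free are the sample complexity, replicability and advantage of a weak learner? Is there any class for which replicability is cheaper than quadratic, and how small can the advantage be?}
\end{quote}

\subsection{Our contribution}
We show that $m$ and $\rho$ matter only through the product $\rho^2m$, and that this product also bounds the achievable advantage from below. All hidden constants in this paper are universal.

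\begin{theorem}[Weak learners]\label{thm:weak}
There is a constant $c>0$ such that the following holds. Let $\cW$ be a $\rho_0$-replicable $\gamma$-weak learner with sample complexity $m$, where $\rho_0\le c$ and $\gamma\ge0$, and put
\[K=1+\rho_0^2m.\]
For every $\rho\in(0,1)$, black-box access to $\cW$ gives a $\rho$-replicable weak learner with failure probability $\rho$, sample complexity $O(K/\rho^2)$ and advantage $\Omega(\gamma+1/\sqrt K)$.
\end{theorem}

For $\rho\le\rho_0$, this sample complexity is essentially the known amplification of replicability \citep{ILPS}. The range $\rho\gg\rho_0$ is new, and there the resulting learner uses far fewer samples than a single call to $\cW$ consumes. For instance, letting $\rho_0\to0$ turns a learner with $a/\rho+1/\rho^2$ samples into one with $O(1/\rho^2)$ samples, regardless of $a$. The gain in advantage is also new. Both bounds are tight in the sense of Lemma~\ref{lem:tight}.

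Plugging this learner into Theorem~\ref{thm:LMS} gives a bound that stays finite as $\gamma\to0$.

\begin{corollary}[Boosting]\label{cor:boost}
With $\cW$ and $K$ as in Theorem~\ref{thm:weak} and $\rho,\epsilon\in(0,1/2)$, there is a $\rho$-replicable learner with error $\epsilon$, failure probability $\rho$ and sample complexity
\[O\left(\frac{K\min\{K,\gamma^{-2}\}^3}{\rho^2\epsilon}\polylog\frac{K}{\rho\epsilon}\right).\]
\end{corollary}

For $\rho_0=\rho_1\le c$, this is at most $m_{\cW(\rho_1)}/(\epsilon\gamma^2)+1/(\rho^2\epsilon)$ up to logarithms, so it is never worse than Theorem~\ref{thm:LMS}. The exponent $3$ is inherited from the booster, and we do not claim that it is optimal.

For strong learning we determine the dependence on $\rho$ for each individual class. Let $m_\cC(\epsilon,\rho)$ be the smallest sample complexity of a $\rho$-replicable learner for $\cC$ with error $\epsilon$, or $\infty$ if there is none. Put $R(\cC)=m_\cC(1/4,1/10)$.

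\begin{theorem}[Strong learners]\label{thm:strong}
For every class with $|\cC|\ge3$, every $\epsilon\in(0,10^{-3}]$ and every $\rho\in(0,1/10]$,
\[m_\cC(\epsilon,\rho)=\Theta\left(\frac{m_\cC(\epsilon,1/10)}{\rho^2}\right).\]
Furthermore,
\[\Omega\left(\frac{R(\cC)}{\rho^2\epsilon}\right)\le m_\cC(\epsilon,\rho)\le O\left(\frac{R(\cC)\polylog(1/\epsilon)}{\rho^2\epsilon}\right).\]
\end{theorem}

Thus a single number describes the replicable sample complexity of a class, up to logarithms of $1/\epsilon$. In particular, \textsc{rMetaBoost} applied to the best learner with constant advantage is optimal up to logarithmic factors on \emph{every} such class.

Both theorems rest on an algorithm \textsc{rBootstrap}, which applies to replicable algorithms for any task. For $x\in\cX^k$ and a unit vector $u\in\mathbb R^k$, let
\[Q_{x,u}=\sum_{i=1}^ku_i^2\,\delta_{x_i}\]
be the distribution that puts weight $u_i^2$ on $x_i$.

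\begin{theorem}[\textsc{rBootstrap}]\label{thm:boot}
There is a constant $C\ge1$ such that the following holds. Let $\cA$ be $\rho$-replicable with sample complexity $m$, and let $k\ge3$. Then \textsc{rBootstrap} uses $k$ samples, calls $\cA$ once, and is $\rho'$-replicable for
\[\rho'=C\rho\sqrt{1+m/k}.\]
Furthermore, suppose that on every distribution $Q$, the output of $\cA$ lies in a set $\mathrm{Good}(Q)$ with probability at least $1-\delta$. Then the output $h$ of \textsc{rBootstrap} on $\cD$ satisfies
\[\p[h\in\mathrm{Good}(Q_{x',u'})]\ge1-\delta-\rho',\]
where $x'\sim\cD^k$ and the uniform unit vector $u'$ are independent of each other and of $h$.
\end{theorem}

\subsection{Related work}
\citet{ILPS} showed that constant replicability can be amplified to $\rho$ at a cost of $\widetilde O(1/\rho^2)$, and that a quadratic cost is necessary for testing the bias of a coin. \citet{HIKLY} proved quadratic lower bounds for mean estimation. However, the cost is not quadratic for all tasks. \citet{LiuYe} test uniformity on $n$ elements with $\widetilde O(\sqrt n/\rho+1/\rho^2)$ samples at constant distance.

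For realizable learning, \citet{LMPS} proved a lower bound close to $(\ln|\cC|)^{3/2}$ and suggested that a linear dependence on $1/\rho$ might suffice. \citet{Zhang} showed that it does for finite classes when $\cD$ is known. For unknown $\cD$ and constant confidence, the same paper determines the worst case over finite classes to be $\Theta(\ln^2|\cC|/(\rho^2\epsilon))$, and proves $\Omega(d^2/(\rho^2\epsilon))$ for every class of VC dimension $d\ge2$. These bounds leave room for classes whose dominant term is subquadratic in $1/\rho$, since $R(\cC)$ is unbounded already for thresholds \citep{ALMM,BGH}. Theorem~\ref{thm:strong} rules such classes out. \citet{FLT} recently gave a general method for replicability lower bounds, based on data processing inequalities, which yields a factor $1/(\rho\ln(1/\rho))$.

Without replicability, weak learning can use far fewer samples than the VC dimension. \citet{GKS} weakly learn all functions on $d$ points from $O(d^{2/3})$ samples. We will see that with replicability the answer is $\Theta(d/\rho^2)$.

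Several of our ingredients come from earlier work. In differential privacy, one trades privacy for samples by duplicating records \citep{SU}, and Theorem~\ref{thm:boot} plays this role for replicability. Our resampling scheme is the Bayesian bootstrap of \citet{Rubin} with Dirichlet parameter $1/2$ in place of $1$. The lower bounds of \citet{Zhang} also use squared coordinates as masses and resample a parameter from its posterior, for particular hard instances. Splitting a large rotation into small ones and applying a union bound is an idea of \citet{KO}. The subroutines in Section~\ref{sec:sub} are adaptations of standard ones.

\subsection{High-Level Ideas}
Suppose that we hold $k\ll m$ points. We can give them random weights, obtaining a distribution $Q$, and run $\cA$ on $m$ draws from $Q$. Since $\cA$ is replicable on $Q$, it almost always returns one output $F(Q)$ determined by the seed. The difficulty is that a second run holds entirely different points. We must show that $F(Q)$ hardly depends on $Q$.

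Consider the following move. Draw $m$ samples from $Q$, forget $Q$, and draw $Q'$ from the posterior given these samples. One sample then serves both distributions, so $F(Q)\neq F(Q')$ with probability at most $2\rho$. A move changes a typical weight by a fraction $\sqrt{k/m}$. Independent moves behave like a random walk and need about $m/k$ steps to get far, which would only allow $k\approx\rho m$.

However, a union bound does not need the moves to be independent. If the weights are the squared coordinates of a uniform unit vector, then a move turns out to be exactly a rotation in a uniformly random direction, by an angle of about $\sqrt{k/m}$. We may therefore keep the \emph{same} direction and complete a half turn in $O(\sqrt{m/k})$ moves. During a half turn every coordinate passes through zero. At that moment, the corresponding point is absent from the sample with constant probability, and the posterior replaces it by a new one. This is enough to forget the points as well as the weights.

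The gain in advantage follows from the same argument. The output does not depend on the $k$ points, yet it must beat random guessing on them. A fixed hypothesis can do this reliably only if its true advantage is at least the order of the sampling noise, which is $1/\sqrt k$.

\section{Our Resampling Algorithm}\label{sec:boot}
The pseudocode is given in Algorithm~\ref{alg:boot}. For $I\in[k]^m$ we write $x_I=(x_{I_1},\dots,x_{I_m})$. When $\cA$ is a learner, each point carries its label with it.

\begin{algorithm}[h]
\caption{\textsc{rBootstrap}$_k(x,\cA)$}\label{alg:boot}
\begin{algorithmic}[1]
\REQUIRE Samples $x=(x_1,\dots,x_k)$ from $\cD$, algorithm $\cA$ with sample complexity $m$, seed $r$ for $\cA$.
\STATE $u\gets$ a uniformly random unit vector in $\mathbb R^k$
\FOR{$j=1$ to $m$}
\STATE $I_j\gets$ an independent index that equals $i$ with probability $u_i^2$
\ENDFOR
\STATE \textbf{Return} $\cA(x_I;r)$
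\end{algorithmic}
\end{algorithm}

We record two standard facts. For a fixed seed, the probability that two runs agree is $\|P\|_2^2$, where $P$ is the vector of output probabilities.

First, $\max_hP(h)\ge\|P\|_2^2$. Hence a $\rho$-replicable algorithm differs from its \emph{canonical output}, meaning its most likely output for the given seed and distribution, with probability at most $\rho$. Ties are broken in a fixed order.

Second, $\|\cdot\|_2^2$ is convex, so sharing additional randomness can only increase the probability of agreement. When proving replicability, we may therefore let some of the coins be independent in the two runs.

\subsection{Analysis of \textsc{rBootstrap}}
Fix $\cD$. By letting $\cA$ ignore surplus samples, we may replace $m$ by $\max\{m,8k\}$ without changing the output distribution of Algorithm~\ref{alg:boot}. We thus assume $m\ge8k$ and aim for the bound $O(\rho\sqrt{m/k})$. We make no attempt to optimize constants.

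Let $F(x,u)$ be the canonical output of $\cA$ on $Q_{x,u}$. It also depends on the seed $r$, which is random and independent of everything else below. The analysis has four parts.
\begin{enumerate}
\item A move is a rotation,
\item Forgetting the weights,
\item Replacing some of the points,
\item Replacing all of the points.
\end{enumerate}

We begin with the move. For $I\in[k]^m$, let $n_i$ be the number of occurrences of $i$. Given $u$, the probability of $I$ is $p_u(I)=\prod_iu_i^{2n_i}$. Writing a standard Gaussian vector as its length times an independent uniform direction gives
\[p(I):=\E_u[p_u(I)]=\frac1\kappa\prod_i(2n_i-1)!!,\qquad\kappa=k(k+2)\cdots(k+2m-2).\]
For unit vectors with $\langle u,v\rangle>0$, let $\pi_{u,v}$ be the distribution on $[k]^m$ proportional to $p_u(I)p_v(I)/p(I)$. It is symmetric in $u,v$ and does not depend on the signs of their coordinates. We write $|u|$ for $(|u_1|,\dots,|u_k|)$.

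\begin{lemma}[A move is a rotation]\label{lem:rotation}
Let $\sigma$ be uniform on $\{-1,1\}^k$. For all unit vectors $u,v$ and all $T\subseteq[k]$,
\begin{equation}\label{eq:identity}
\sum_{I\in T^m}\frac{p_u(I)p_v(I)}{p(I)}=\frac{\kappa}{(2m-1)!!}\,\E_\sigma\Big[\Big(\sum_{i\in T}\sigma_iu_iv_i\Big)^{2m}\Big].
\end{equation}
Moreover, let $(u,v)$ have density proportional to $\max\{\langle u,v\rangle,0\}^{2m}$ with respect to two independent uniform unit vectors, and let $I\sim\pi_{u,v}$. Then $(|u|,I)$ has the same distribution as in Algorithm~\ref{alg:boot}.
\end{lemma}
\begin{proof}
There are $m!/\prod_in_i!$ sequences with given counts, and $n!\,(2n-1)!!=(2n)!/2^n$. So the left side of \eqref{eq:identity} equals
\[\frac{\kappa\,2^mm!}{(2m)!}\sum_{\sum_{i\in T}n_i=m}\ \frac{(2m)!}{\prod_{i\in T}(2n_i)!}\prod_{i\in T}(u_iv_i)^{2n_i}.\]
This is the multinomial expansion of the right side, in which the average over $\sigma$ removes every term with an odd exponent.

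For the second claim, let $\psi$ be a bounded function of $(|u|,I)$. Up to a factor not depending on $\psi$, its expectation is
\[\E_{u,v}\Big[\max\{\langle u,v\rangle,0\}^{2m}\sum_I\pi_{u,v}(I)\psi(|u|,I)\Big],\]
where $u,v$ are now independent and uniform. Flip the signs of the coordinates of $v$ at random. This preserves the distribution of $v$ and changes only the first factor, whose average is $\frac12\E_\sigma[(\sum_i\sigma_iu_iv_i)^{2m}]$. By \eqref{eq:identity}, this average is proportional to the normalizing constant of $\pi_{u,v}$. Hence the expectation is proportional to
\[\E_{u,v}\Big[\sum_I\frac{p_u(I)p_v(I)}{p(I)}\psi(|u|,I)\Big]=\E_u\Big[\sum_Ip_u(I)\psi(|u|,I)\Big].\]
Taking $\psi=1$ shows that the constant of proportionality is $1$.
\end{proof}

The angle in Lemma~\ref{lem:rotation} is random, and we next fix a good value for it. A \emph{$\theta$-pair} is a pair of unit vectors at angle $\theta$, drawn from the unique distribution on such pairs that is invariant under orthogonal maps.

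\begin{lemma}[Cost of one move]\label{lem:move}
There is a $\theta\in(0,\pi/6]$ with $k/(16m)\le\sin^2\theta\le2k/m$ and the following property. Let $(u,v)$ be a $\theta$-pair, let $I\sim\pi_{u,v}$, and let $x\sim\cD^k$ be independent of these. Obtain $x'$ from $x$ by redrawing from $\cD$ every $x_i$ whose index does not occur in $I$. Then
\[\p[F(x,u)\ne F(x,v)]\le12\rho\qquad\text{and}\qquad\p[F(x,u)\ne F(x',v)]\le12\rho.\]
\end{lemma}
\begin{proof}
For any $\theta\in(0,\pi/2)$, let $e(\theta)=\p[\cA(x_I;r)\ne F(x,u)]$ in the experiment of the lemma. Let $\vartheta$ be the angle of the pair in Lemma~\ref{lem:rotation}. Conditioned on $\vartheta=\theta$, that pair is a $\theta$-pair. Lemma~\ref{lem:rotation} and the replicability of $\cA$ on each $Q_{x,u}$ therefore give $\E[e(\vartheta)]\le\rho$.

The density of $\vartheta$ is proportional to $\cos^{2m}\theta\sin^{k-2}\theta$ on $(0,\pi/2)$. So $s=\sin^2\vartheta$ has distribution $\mathrm{Beta}(\frac{k-1}2,m+\frac12)$, and
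\[\bar s:=\E[s]=\frac{k-1}{2m+k}\in\Big[\frac k{4m},\frac k{2m}\Big],\qquad\E[s^2]\le\Big(1+\frac2{k-1}\Big)\bar s^2\le2\bar s^2.\]
By the Paley--Zygmund and Chebyshev inequalities, $s\in[\bar s/4,4\bar s]$ with probability at least $9/32-1/9>1/6$. Some $\theta$ in this range thus has $e(\theta)\le6\rho$. Also $\sin^2\theta\le2k/m\le1/4$, so $\theta\le\pi/6$.

The triples $(x,u,I)$, $(x,v,I)$ and $(x',v,I)$ have the same distribution, and $x'_I=x_I$. Hence each of $F(x,u)$, $F(x,v)$ and $F(x',v)$ differs from $\cA(x_I;r)$ with probability at most $6\rho$.
\end{proof}

Fix this $\theta$ and put $L=2\lceil\pi/(2\theta)\rceil$. Since $\frac14\sqrt{k/m}\le\theta\le\pi/6$, we have
\[\pi\le L\theta\le4\pi/3\qquad\text{and}\qquad L\le14\sqrt{m/k}.\]

\begin{lemma}[Forgetting the weights]\label{lem:weights}
If $x\sim\cD^k$ and the uniform unit vectors $u,v$ are independent, then $\p[F(x,u)\ne F(x,v)]\le12L\rho$.
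\end{lemma}
\begin{proof}
Since $F(x,v)=F(x,-v)$, we may negate $v$ if necessary so that its angle $\omega$ to $u$ is at most $\pi/2$. Let $w=(u+v)/\|u+v\|_2$, and let $\xi$ be a uniform unit vector orthogonal to $u$ and $v$, which exists as $k\ge3$. Put
\[z=\lambda w+\sqrt{1-\lambda^2}\,\xi,\qquad\lambda=\frac{\cos(L\theta/2)}{\cos(\omega/2)}.\]
This is well defined because $|\cos(L\theta/2)|\le1/2<\cos(\omega/2)$, and $z$ has angle $L\theta/2$ to both $u$ and $v$. Split each of the arcs from $u$ to $z$ and from $z$ to $v$ into $L/2$ equal pieces. The distribution of the whole path is invariant under orthogonal maps, so the endpoints of each piece form a $\theta$-pair independent of $x$. The claim follows from the first bound of Lemma~\ref{lem:move} and a union bound.
\end{proof}

For independent $x,y\sim\cD^k$ and $U\subseteq[k]$, let $x^U$ agree with $y$ on $U$ and with $x$ elsewhere.

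\begin{lemma}[Replacing some of the points]\label{lem:some}
There is a random triple $(u,v,U)$, independent of $(x,y)$, in which each of $u$ and $v$ is a uniform unit vector, such that
\[\p[F(x,u)\ne F(x^U,v)]\le12L\rho\qquad\text{and}\qquad\p[i\in U]\ge e^{-7}/2\ \text{ for all }i\in[k].\]
\end{lemma}
\begin{proof}
Let $(a,b)$ be a uniformly random orthonormal pair, and put $u^j=a\cos(j\theta)+b\sin(j\theta)$ for $j=0,\dots,L$. Given $(a,b)$, draw $I^j\sim\pi_{u^{j-1},u^j}$ independently for $j\in[L]$. Start from $x^0=x$, and obtain $x^j$ from $x^{j-1}$ by redrawing the entries whose indices do not occur in $I^j$.

Conditioned on all the $u^j$ and $I^j$, each $x^j$ has distribution $\cD^k$. So each step is an instance of Lemma~\ref{lem:move}, and $F(x^0,u^0)\neq F(x^L,u^L)$ with probability at most $12L\rho$. Take $u=u^0$ and $v=u^L$, and let $U$ be the set of indices redrawn at least once. Given $(u,v,U)$, the pair $(x^0,x^L)$ is distributed as $(x,x^U)$. This proves the first bound.

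Now fix $i$. By Markov's inequality, $a_i^2+b_i^2\le4/k$ with probability at least $1/2$. Condition on such a pair $(a,b)$. As $L\theta\ge\pi$, the function $t\mapsto a_i\cos t+b_i\sin t$ vanishes at $(j-1)\theta+\tau$ for some $j\in[L]$ and $\tau\in[0,\theta]$. Write $w_l=u^{j-1}_lu^j_l$ for $l\in[k]$. Then
\[|w_i|=(a_i^2+b_i^2)\sin\tau\sin(\theta-\tau)\le\frac4k\cdot\frac{1-\cos\theta}2=\frac{2\sin^2\theta}{k(1+\cos\theta)}\le\frac{2.2}m.\]
Let $\|\cdot\|$ denote the $L_{2m}$ norm over $\sigma$. Keeping only $\sigma=(1,\dots,1)$ gives
\[Z:=\Big\|\sum_l\sigma_lw_l\Big\|\ge2^{-k/(2m)}\cos\theta\ge\frac45.\]
By \eqref{eq:identity} with $T=[k]\setminus\{i\}$ and with $T=[k]$, and by the triangle inequality, the probability that $i$ does not occur in $I^j$ is
\[\left(\frac{\|\sum_{l\ne i}\sigma_lw_l\|}Z\right)^{2m}\ge\Big(1-\frac{|w_i|}Z\Big)^{2m}\ge\Big(1-\frac3m\Big)^{2m}\ge e^{-7},\]
where we used $m\ge24$.
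\end{proof}

The last part is a standard consequence of the Efron--Stein decomposition \citep[Section 8.3]{ODonnell}. It does not require the events $\{i\in U\}$ to be independent.

\begin{lemma}[Replacing all of the points]\label{lem:all}
Let $\varphi:\cX^k\to\ell_2$ satisfy $\|\varphi(x)\|_2\le1$ for all $x$. Let $U$ be independent of $(x,y)$, with $\p[i\in U]\ge q$ for all $i$. Then
\[1-\E\langle\varphi(x),\varphi(y)\rangle\le\frac1q\big(1-\E\langle\varphi(x),\varphi(x^U)\rangle\big).\]
\end{lemma}
\begin{proof}
Write $\varphi=\sum_{T\subseteq[k]}\varphi_T$, where $\varphi_T$ depends only on the coordinates in $T$ and has mean zero in each of them. Put $W_T=\E\|\varphi_T\|_2^2$. Then $\sum_TW_T\le1$ and $W_\emptyset=\E\langle\varphi(x),\varphi(y)\rangle$. A nonempty $T$ meets $U$ with probability at least $q$, so
\[\E\langle\varphi(x),\varphi(x^U)\rangle=\sum_T\p[T\cap U=\emptyset]\,W_T\le W_\emptyset+(1-q)(1-W_\emptyset)=1-q(1-W_\emptyset).\qedhere\]
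\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Let $\cB(\cdot)$ and $\cB'(\cdot)$ denote two runs of Algorithm~\ref{alg:boot} that share $r$ but draw their own weights and indices. Take $(u,v,U)$ from Lemma~\ref{lem:some}, independently of these draws.

The run $\cB(x)$ returns the canonical output for its own weights except with probability $\rho$. By Lemma~\ref{lem:weights}, it therefore returns $F(x,u)$ except with probability $\rho+12L\rho$. The same holds for $\cB'(x^U)$ and $F(x^U,v)$, since $x^U\sim\cD^k$ is independent of $v$. Together with Lemma~\ref{lem:some}, this gives
\[\p[\cB(x)\ne\cB'(x^U)]\le2\rho+36L\rho\le38L\rho.\]
For each fixed $r$, apply Lemma~\ref{lem:all} to the vector $\varphi(x)$ of output probabilities of $\cB(x)$. Averaging over $r$ yields
\[\p[\cB(x)\ne\cB'(y)]\le76e^7L\rho=O(\rho\sqrt{m/k}).\]
This proves replicability.

For the second claim, let $u'$ be the unit vector drawn by $\cB'(y)$. Then $(y,u')$ is independent of $\cB(x)$, and $\cB'(y)\in\mathrm{Good}(Q_{y,u'})$ with probability at least $1-\delta$. A union bound with the event $\cB(x)\neq\cB'(y)$ finishes the proof.
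\end{proof}

\section{Weak and Strong Learners}\label{sec:learners}
We now apply \textsc{rBootstrap} to learners. Put $c=1/(200C)$ and
\[k(\rho,m)=\max\{3,\lceil\rho^2m/c^2\rceil\}=\Theta(1+\rho^2m).\]
Suppose that $\cA$ has error $\alpha$, uses $m$ samples and is $\rho$-replicable with $\rho\le c$. For any $k\ge k(\rho,m)$, Theorem~\ref{thm:boot} shows that \textsc{rBootstrap} is $1/100$-replicable and that its output $h$ satisfies
\begin{equation}\label{eq:fresh}
\p[\er_Q(h)>\alpha]\le0.11,\qquad\text{where }Q=Q_{x',u'}\text{ is independent of }h.
\end{equation}
Since $\E[u_i^4]=3/(k(k+2))$, every fixed $h$ satisfies
\begin{equation}\label{eq:var}
\E[\er_Q(h)]=\er_\cD(h),\qquad\Var[\er_Q(h)]\le\frac3k\er_\cD(h)(1-\er_\cD(h)).
\end{equation}

To return from constant replicability to a general $\rho$, we use a subroutine \textsc{rAmplify}, whose guarantee is proved in Section~\ref{sec:sub}. Call a learner $\cB$ \emph{$(q,\alpha)$-stable} if the following holds for all $f\in\cC$ and all $\cD$. With probability at least $q$ over $r$, some $h$ with $\er_\cD(h)\le\alpha$ satisfies $\p_S[\cB(S;r)=h]\ge3/4$.

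\begin{lemma}[\textsc{rAmplify}]\label{lem:amplify}
\leavevmode
\begin{enumerate}
\item A $1/10$-replicable learner with error $\alpha$ and failure probability $1/3$ is $(1/7,\alpha)$-stable.
\item Let $\cB$ be $(q,\alpha)$-stable with sample complexity $n$, let $\alpha<\beta\le1$ and let $\rho\in(0,1)$. Then \textsc{rAmplify} is $\rho$-replicable, has error $\beta$ with failure probability $\rho$, and has sample complexity
\[O\left(\frac{n+\beta/(\beta-\alpha)^2}{q^2\rho^2}\right).\]
\end{enumerate}
\end{lemma}

\subsection{Weak learners}
\begin{lemma}[Advantage]\label{lem:adv}
Let $\cW$ be as in Theorem~\ref{thm:weak} and let $k=k(\rho_0,m)$. With probability at least $2/3$, the output of \textsc{rBootstrap} has advantage at least $\max\{\gamma,1/\sqrt k\}/24$.
\end{lemma}
\begin{proof}
Put $\gamma'=\gamma/2$ if $\gamma\ge3/\sqrt k$, and $\gamma'=1/(8\sqrt k)$ otherwise. In both cases $\gamma'\ge\max\{\gamma,1/\sqrt k\}/24$. We show that any fixed $h$ with advantage below $\gamma'$ has $\er_Q(h)>1/2-\gamma$ with probability at least $1/3$. By \eqref{eq:fresh}, such an $h$ is then returned with probability at most $0.33$.

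If $\gamma\ge3/\sqrt k$, then \eqref{eq:var} and Chebyshev's inequality give
\[\p[\er_Q(h)\le1/2-\gamma]\le\frac{3/(4k)}{(\gamma/2)^2}\le\frac13.\]
Otherwise, write $1-2\er_Q(h)=\sum_i(u'_i)^2\xi_i$, where the signs $\xi_i=h(x'_i)f(x'_i)$ are independent with mean $\mu<1/(4\sqrt k)$. The probability that this sum is negative decreases with $\mu$, so we may take $\mu=1/(4\sqrt k)$. For uniform signs, the sum is symmetric and almost surely nonzero, so it is negative with probability $1/2$. The $\chi^2$-divergence of $\xi$ from uniform signs is $(1+\mu^2)^k-1$, so their total variation distance is at most $\frac12\sqrt{e^{1/16}-1}<1/6$. Hence $\er_Q(h)>1/2$ with probability at least $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak} and Corollary~\ref{cor:boost}]
Let $k=k(\rho_0,m)=\Theta(K)$ and $\gamma_*=\max\{\gamma,1/\sqrt k\}/48$. By Lemmas~\ref{lem:adv} and~\ref{lem:amplify}, \textsc{rBootstrap} is $(1/7,1/2-2\gamma_*)$-stable. Applying \textsc{rAmplify} with $\beta=1/2-\gamma_*$ uses $O((k+\gamma_*^{-2})/\rho^2)=O(K/\rho^2)$ samples, which proves the theorem.

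For the corollary, apply Theorem~\ref{thm:LMS} with advantage $\gamma_*$. Our weak learner then uses $\widetilde O(K/(\rho^2\gamma_*^4))$ samples. The total is $\widetilde O(K/(\rho^2\epsilon\gamma_*^6))$, and $\gamma_*^{-2}=O(\min\{K,\gamma^{-2}\})$.
\end{proof}

The next lemma shows the limits of any such conversion.

\begin{lemma}[Tightness]\label{lem:tight}
Suppose that $\cC$ shatters $d$ points. Let $\cB$ be a $1/100$-replicable $\gamma$-weak learner with $\gamma>0$, failure probability $1/3$ and sample complexity $n$.
\begin{enumerate}
\item We have $n>d/2$.
\item If $n\le ad$, then $\gamma\le C_a/\sqrt d$, where $C_a$ depends only on $a$.
\end{enumerate}
On the other hand, for $\rho\le1/10$, the class of all functions on $d$ points has a $\rho$-replicable $1/(8\sqrt d)$-weak learner with sample complexity $O(d/\rho^2)$.
\end{lemma}
\begin{proof}
Let $\cD$ be uniform on the shattered points, let $f$ be a uniformly random labelling of them, and let $G(f)$ be the canonical output of $\cB$.

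Suppose that $n\le d/2$. Each point is then missing from the sample with probability at least $1/2$. Redraw the labels of the missing points to obtain $f'$. The same labelled sample serves $f$ and $f'$, so $\p[G(f)\ne G(f')]\le0.02$. Lemma~\ref{lem:all}, applied to the indicator vector of $G$, gives $\p[G(f)\neq G(f'')]\le0.04$ for an independent labelling $f''$. By symmetry, $G(f'')$ has positive advantage for $f$ with probability at most $1/2$. So $\cB$ succeeds with probability at most $0.55$, a contradiction.

For the second claim, let $\cB$ use the first $n$ points of an infinite sample. Let $N$ be Poisson with mean $(2a+400)d$, so that $\p[N<n]\le0.01$ by Chebyshev's inequality. This time, obtain $f'$ by redrawing the labels of the points missing from the first $N$ draws. Each label is redrawn independently with probability $q=e^{-2a-400}$.

Let $B_h=G^{-1}(h)$, and let $A_h\subseteq B_h$ contain the labellings for which $h$ has advantage at least $\gamma$. With probability at least $2/3-0.03>1/e$, we have $f\in A_h$ and $f'\in B_h$ for some $h$. Let $\nu$ be the uniform measure on labellings, so $\nu(A_h)\le e^{-2\gamma^2d}$ by Hoeffding's inequality. For each seed, two-function hypercontractivity \citep[Section 9.4]{ODonnell} gives
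\[\p[f\in A_h,\ f'\in B_h]\le\big(\nu(A_h)\nu(B_h)\big)^{1/(2-q)}\le\nu(A_h)^{q/(2-q)}\nu(B_h)\le e^{-q\gamma^2d}\nu(B_h).\]
Summing over $h$ and averaging over the seed shows $\gamma^2\le1/(qd)$.

Finally, consider the learner that takes no samples and returns a uniformly random function on the $d$ points. Its advantage is distributed as $\frac12\sum_i\sigma_i\cD(i)$. By the Paley--Zygmund inequality and symmetry, this is at least $\frac14(\sum_i\cD(i)^2)^{1/2}\ge1/(4\sqrt d)$ with probability at least $3/32$. The learner is thus $(3/32,\,1/2-1/(4\sqrt d))$-stable, and we apply Lemma~\ref{lem:amplify}.
\end{proof}

By Lemma~\ref{lem:adv} and the first claim, any class as in Theorem~\ref{thm:weak} has VC dimension $O(K)$. For all functions on $d\ge6$ points and $\rho\le c$, replicable weak learning therefore takes $\Theta(d/\rho^2)$ samples, even if an arbitrarily small advantage is accepted. For this class one can have $K=\Theta(d)$. Hence no conversion to replicability $1/100$ can use $o(K)$ samples, and none that uses $O(K)$ samples can guarantee advantage $\omega(1/\sqrt K)$.

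\subsection{Strong learners}
\begin{lemma}[Fewer samples]\label{lem:fewer}
Let $\cC,\epsilon,\rho$ be as in Theorem~\ref{thm:strong}, and let $\cA$ be a $\rho$-replicable learner with error $\epsilon$ and sample complexity $m$. Then $\rho^2m=\Omega(1/\epsilon)$, and there is a $(1/7,2\epsilon)$-stable learner with sample complexity $O(\rho^2m)$.
\end{lemma}
\begin{proof}
Among three distinct functions, some two are not negatives of each other. So there are $f,g\in\cC$ and $a,b\in\cX$ with $f(a)=g(a)$ and $f(b)\ne g(b)$. For the lower bound, we use a distribution on $\{a,b\}$ and a target chosen uniformly from $\{f,g\}$.

First let $\rho>c$. With mass $2\epsilon$ on $b$, the learner fails with probability at least $(1-2\epsilon)^m/2$, so $m\ge0.4/\epsilon$. Since $m\le\rho^2m/c^2$, Lemma~\ref{lem:amplify} shows that $\cA$ itself is the desired learner.

Now let $\rho\le c$, and run \textsc{rBootstrap} with $k=k(\rho,m)$. Choose the mass of $b$ so that $k$ samples miss it with probability $1/2$. The output is then wrong on $b$ with probability at least $1/4$. Independently, $b$ occurs in $x'$ with probability $1/2$. A coordinate of $u'$ has density at most $\sqrt{k/(2\pi)}$, so the first occurrence of $b$ has weight above $\epsilon$ with probability at least $1-\sqrt{\epsilon k}$. Now \eqref{eq:fresh} gives
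\[\frac{1-\sqrt{\epsilon k}}8\le0.11,\qquad\text{and hence}\qquad k\ge\frac{0.01}\epsilon>3.\]
Thus $k=\lceil\rho^2m/c^2\rceil$ and $\rho^2m=\Omega(1/\epsilon)$.

Finally, run \textsc{rBootstrap} on an arbitrary $\cD$ with $k'=\max\{k,\lceil12/\epsilon\rceil\}=O(\rho^2m)$ samples. If a fixed $h$ has error $\alpha>2\epsilon$, then \eqref{eq:var} gives
\[\p[\er_Q(h)\le\epsilon]\le\frac{3\alpha/k'}{(\alpha/2)^2}\le\frac12.\]
By \eqref{eq:fresh}, such an $h$ is returned with probability at most $0.22$. Stability follows from Lemma~\ref{lem:amplify}.
\end{proof}

The last step extends to agnostic learning and to any loss with values in $[0,1]$. If $h$ has excess risk above $2\epsilon$, then some fixed competitor beats it by more than $2\epsilon$. Their risk difference on $Q$ has variance at most $3/k$, so it exceeds $\epsilon$ with probability at least $1/2$ once $k\ge6/\epsilon^2$. For $\rho\le c$, a distribution-free $\rho$-replicable algorithm with excess risk $\epsilon$ therefore yields a $1/100$-replicable one with excess risk $2\epsilon$, failure probability $0.22$ and $O(\rho^2m+1/\epsilon^2)$ samples.

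It remains to recover the constant factor lost in the error and to extract the dependence on $\epsilon$. We use two more subroutines from Section~\ref{sec:sub}. Put $\eta=1/120$, and call a learner \emph{reliable} if it is $1/30$-replicable and has failure probability at most $1/30$.

\begin{lemma}[\textsc{Dilute}]\label{lem:dilute}
A reliable learner with error $\alpha\le\eta/2$ and sample complexity $n_1$ yields a $(1/14,\eta/2)$-stable learner with sample complexity $O(1+\alpha n_1)$.
\end{lemma}

\begin{lemma}[\textsc{MajorityOfThree}]\label{lem:three}
Let $\cA_1$ and $\cA_2$ be reliable learners with errors $\alpha\le\eta$ and $\eta$, and sample complexities $n_1$ and $n_2$. They yield a $1/10$-replicable learner with error $\alpha/6$ and sample complexity $O(n_1+n_2/\alpha)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Suppose that $n=\rho^2m_\cC(\epsilon,\rho)$ is finite. By Lemma~\ref{lem:fewer}, $n=\Omega(1/\epsilon)$, and there is a $(1/7,2\epsilon)$-stable learner with $O(n)$ samples. \textsc{rAmplify} turns it into a reliable learner $\cA_1$ with error $3\epsilon\le\eta/2$ and $O(n)$ samples. Applying \textsc{Dilute} and then \textsc{rAmplify} to $\cA_1$ gives a reliable learner $\cA_2$ with error $\eta$ and $O(\epsilon n)$ samples. In particular $R(\cC)=O(\epsilon n)$, which is the lower bound in the second statement.

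By Lemma~\ref{lem:three}, $\cA_1$ and $\cA_2$ give a $1/10$-replicable learner with error $\epsilon/2$ and $O(n)$ samples. One more application of \textsc{rAmplify} shows that for all $\rho,\rho'\in(0,1/10]$,
\[\rho'^2\,m_\cC(\epsilon,\rho')=O\big(\rho^2\,m_\cC(\epsilon,\rho)\big).\]
Setting either $\rho$ or $\rho'$ to $1/10$ proves the first statement.

For the remaining upper bound, note that $R(\cC)\ge1$. By Lemma~\ref{lem:amplify}, for every $\rho_1$ there is a $\rho_1$-replicable $1/6$-weak learner with failure probability $\rho_1$ and $O(R(\cC)/\rho_1^2)$ samples. Theorem~\ref{thm:LMS} then gives $m_\cC(\epsilon,1/10)=O(R(\cC)\polylog(1/\epsilon)/\epsilon)$, and we conclude with the first statement.
\end{proof}

\section{Subroutines}\label{sec:sub}
We now prove the guarantees of the three subroutines used above.

\subsection{\textsc{rAmplify}}
Algorithm~\ref{alg:amp} follows the amplification idea of \citet{ILPS}, which is to try several seeds and compare output frequencies with a random threshold. We include an analysis because we need a bound without logarithmic factors.

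Let $\widehat\cB$ run $\cB$ and test the resulting hypothesis on $\lceil80\beta/(\beta-\alpha)^2\rceil$ further samples. It returns the hypothesis if the empirical error is at most $(\alpha+\beta)/2$, and $\bot$ otherwise. By Chebyshev's inequality and monotonicity, a hypothesis with error at most $\alpha$ passes with probability at least $0.95$, and one with error above $\beta$ passes with probability at most $0.05$.

\begin{algorithm}[h]
\caption{\textsc{rAmplify}$_{\rho,q}(S,\widehat\cB)$}\label{alg:amp}
\begin{algorithmic}[1]
\REQUIRE Independent inputs $S_1,\dots,S_N$ for $\widehat\cB$, where $N=\lceil400/(q\rho)^2\rceil$.
\FOR{$j=1$ to $J=\lceil\ln(2/\rho)/q\rceil$}
\STATE Draw a seed $r_j$ and a uniform threshold $z_j\in[0.6,0.7]$
\STATE $\widehat P_j(h)\gets|\{i:\widehat\cB(S_i;r_j)=h\}|/N$
\IF{$\widehat P_j(h)>z_j$ for some $h\ne\bot$}
\STATE \textbf{Return} $h$
\ENDIF
\ENDFOR
\STATE \textbf{Return} the constant hypothesis $1$
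\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
For the first claim, Markov's inequality shows that the seeds whose canonical output has probability below $3/4$ have measure at most $4/10$. The seeds whose canonical output has probability at least $3/4$ but error above $\alpha$ have measure at most $\frac43\cdot\frac13$. The remaining seeds have measure more than $1/7$.

For the second claim, let $P_j(h)=\p_S[\widehat\cB(S;r_j)=h]$. Consider the ideal run that uses $P_j$ in place of $\widehat P_j$, and note that it does not depend on the samples. Since $\frac34\cdot0.95>0.7$, it stops in each round with probability at least $q$. A hypothesis that it returns inside the loop passes the test with probability above $0.6$, and so has error at most $\beta$. The ideal run thus fails with probability at most $(1-q)^J\le\rho/2$.

Let $\Delta_j=\max_h|\widehat P_j(h)-P_j(h)|$. Summing variances over $h$ gives $\E[\Delta_j^2]\le1/N$. If $\Delta_j<0.1$, then either rule can only accept an $h$ with $P_j(h)>1/2$, and there is at most one such $h$. The two rules then disagree only if $z_j$ lies between $P_j(h)$ and $\widehat P_j(h)$. So they disagree with probability at most $10\Delta_j$ over $z_j$, which also holds trivially when $\Delta_j\ge0.1$.

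This event depends only on the samples and $(r_j,z_j)$, so it is independent of whether the ideal run reaches round $j$. The real and ideal outputs therefore differ with probability at most
\[\sum_{j\ge1}(1-q)^{j-1}\frac{10}{\sqrt N}\le\frac\rho2.\]
Both replicability and the failure probability follow by a union bound.
\end{proof}

\subsection{\textsc{Dilute}}
As in the classical lower bound of \citet{EHKV}, we hide $\cD$ behind one heavy point.

\begin{proof}[Proof of Lemma~\ref{lem:dilute}]
Fix $x_0\in\cX$ and put $\lambda=2\alpha/\eta\le1$. Use one bit of the seed to guess a label $y_0$. Form $n_1$ examples, each of which is a new example from $\cD$ with probability $\lambda$ and is $(x_0,y_0)$ otherwise, and run the given learner on them. If more than $\lceil100\lambda n_1\rceil$ new examples would be needed, return a fixed hypothesis instead. By Markov's inequality, this has probability at most $1/100$.

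Suppose that $y_0=f(x_0)$. Apart from the cutoff, the learner then runs on $\lambda\cD+(1-\lambda)\delta_{x_0}$. Error $\alpha$ on this distribution implies error $\alpha/\lambda=\eta/2$ on $\cD$. Both the disagreement probability and the failure probability are at most $1/30+2/100<1/10$. So the first part of Lemma~\ref{lem:amplify} applies when the guess is right, which happens with probability $1/2$.
\end{proof}

\subsection{\textsc{MajorityOfThree}}
This is one step of the construction of \citet{Schapire}, with unequal accuracies. For $E\subseteq\cX$ and an integer $M$, let $\cD_{E,M}$ be the distribution obtained by drawing $M$ points from $\cD$ and keeping the first one in $E$, or the last one if none is in $E$. If $\cD(E)\le1/M$, then every $A\subseteq E$ satisfies
\begin{equation}\label{eq:magnify}
\cD_{E,M}(A)=\cD(A)\sum_{j=0}^{M-1}(1-\cD(E))^j\ge\cD(A)\sum_{j=0}^{M-1}\Big(1-\frac jM\Big)\ge\frac M2\cD(A).
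\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Using fresh samples and independent seeds, compute the following hypotheses and return their majority vote.
\begin{enumerate}
\item Obtain $h_1$ by running $\cA_1$ on $\cD$.
\item Obtain $h_2$ by running $\cA_2$ on $\frac12\cD+\frac12\cD_{E_1,M}$, where $E_1=\{h_1\ne f\}$ and $M=\lfloor1/\alpha\rfloor$.
\item Obtain $h_3$ by running $\cA_1$ on $\cD_{E_2,40}$, where $E_2=\{h_1\ne h_2\}$.
\end{enumerate}
This uses at most $41n_1+n_2/\alpha$ samples. As long as two runs agree, they feed the same distribution to the next call, so the learner is $3/30$-replicable.

All three calls succeed with probability at least $9/10$, and we assume that they do. Then $h_2$ has error at most $2\eta$ on both parts of its mixture. By \eqref{eq:magnify}, the set where both $h_1$ and $h_2$ are wrong has mass at most $4\eta/M\le\alpha/15$. Also $\cD(E_2)\le\alpha+2\eta\le1/40$, so by \eqref{eq:magnify} the part of $E_2$ where $h_3$ is wrong has mass at most $\alpha/20$. The majority vote is correct outside these two sets, and $\alpha/15+\alpha/20\le\alpha/6$.
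\end{proof}

\begin{thebibliography}{99}
\bibitem[Alon et~al.(2019)]{ALMM} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[Bun et~al.(2023)]{BGH} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem[Ehrenfeucht et~al.(1989)]{EHKV} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3), 1989.

\bibitem[Feldman et~al.(2026)]{FLT} V.~Feldman, X.~Lyu, and K.~Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.

\bibitem[Goldman et~al.(1995)]{GKS} S.~A. Goldman, M.~J. Kearns, and R.~E. Schapire. On the sample complexity of weakly learning. \emph{Information and Computation}, 117(2), 1995.

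\bibitem[Hopkins et~al.(2024)]{HIKLY} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, and C.~Ye. Replicability in high dimensional statistics. In \emph{FOCS}, 2024.

\bibitem[Impagliazzo et~al.(2022)]{ILPS} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[Kindler and O'Donnell(2012)]{KO} G.~Kindler and R.~O'Donnell. Gaussian noise sensitivity and Fourier tails. In \emph{CCC}, 2012.

\bibitem[Larsen et~al.(2025)]{LMS} K.~G. Larsen, M.~E. Mathiasen, and C.~Svendsen. Improved replicable boosting with majority-of-majorities. arXiv:2501.18388, 2025. Also in \emph{ALT}, 2026.

\bibitem[Larsen et~al.(2026)]{LMPS} K.~G. Larsen, M.~E. Mathiasen, C.~Pabbaraju, and C.~Svendsen. The sample complexity of replicable realizable PAC learning. arXiv:2602.19552, 2026.

\bibitem[Liu and Ye(2024)]{LiuYe} S.~Liu and C.~Ye. Replicable uniformity testing. arXiv:2410.10892, 2024.

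\bibitem[O'Donnell(2014)]{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Rubin(1981)]{Rubin} D.~B. Rubin. The Bayesian bootstrap. \emph{Annals of Statistics}, 9(1), 1981.

\bibitem[Schapire(1990)]{Schapire} R.~E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 5(2), 1990.

\bibitem[Steinke and Ullman(2016)]{SU} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 7(2), 2016.

\bibitem[Zhang(2026)]{Zhang} G.~Zhang. Strictly replicable realizable learning: Unknown marginals, finite-class interpolation, and the cost of shared randomness. arXiv:2610.26944, 2026.
\end{thebibliography}

\end{document}
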